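\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\hT}{\widehat\Theta}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Sharp Limits of Mixture Cancellation for Finite Spreadable Sequences with Applications to Benchmark Subsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

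\begin{abstract}
Lin, Frei and de la Pe\~na showed that a bounded-difference statistic of an infinitely exchangeable sequence concentrates as it would under independence once its de Finetti mixture term cancels. Their hypothesis is equivalent to infinite spreadability: subsamples of equal size, kept in their original order, have equal laws. We determine how much of the conclusion survives when only a finite vector is spreadable. Suppose the vector has length $N$, its entries take $q\ge3$ values, and the statistic uses $n\ge2$ of the entries. We construct examples in which the mixture term cancels for every directing measure, yet the statistic has bias of order $\Gamma(\sum_i c_i^2)^{1/2}$, where $\Gamma^2=\min\{n,\,n^2N^{-1}\log(1+q/N)\}$. A matching inequality shows that the optimal variance proxy has order $(1+\Gamma^2)\sum_i c_i^2$ for all $n$, $N$ and $q$. For statistics of the whole vector, the loss is thus a factor of order $\min\{q,N\}$. Zero-sum linear contrasts, including subsample-vs-full benchmark errors, lose only a factor $1+o(1)$. The examples also give a sharp finite form of Ryll-Nardzewski's theorem: the largest total variation distance of $n$ coordinates from the i.i.d.\ mixtures has order $\min\{1,\Gamma\}$.
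\end{abstract}

\medskip
\noindent\textbf{Keywords:} spreadability, exchangeability, finite de Finetti theorem, McDiarmid inequality, lower bounds, benchmark subsampling

\medskip
\noindent\textbf{AMS 2020 Subject Classifications:} Primary 60E15; Secondary 60G09.

\tableofcontents

\section{Introduction}\label{sec:intro}

McDiarmid's inequality gives a function $f$ of independent variables, with bounded-difference constants $c_1,\dots,c_n$, the variance proxy $\frac14\sum_i c_i^2$ \cite{mcdiarmid}. Lin, Frei and de la Pe\~na \cite{lfp} carry this bound to infinitely exchangeable sequences by adding a proxy for $\E[f\mid\Theta]$, where $\Theta$ is the directing measure. The addition is unnecessary if $f$ has mean zero under every i.i.d.\ law. We call such a statistic \emph{mixture-free}. It satisfies
\begin{equation}\label{eq:lfp}
 \Pbb\{|f(X)|\ge t\}\le 2\exp\Bigl(-\frac{2t^2}{\sum_i c_i^2}\Bigr).
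\end{equation}
Two kinds of mixture-free statistic appear in \cite{lfp}: zero-sum linear contrasts, such as the error made by scoring a benchmark on a subsample, and antisymmetric paired statistics.

How far can the hypothesis behind \eqref{eq:lfp} be weakened? The symmetry directly relevant to subsampling is that the law of the retained items should not depend on which items were dropped. This is \emph{spreadability}. For infinite sequences it is equivalent to exchangeability \cite{ryll}, so \eqref{eq:lfp} holds under infinite spreadability. A benchmark is finite, however, and then the equivalence fails. The following example shows that \eqref{eq:lfp} can fail with it.

\begin{example}[Shuffled pairs]\label{ex:pairs}
Let $N$ be even, and shuffle $N$ cards on which $N/2$ labels appear twice each. Independently for each label, write a uniform $U\in\mathbb Z/3\mathbb Z$ on its earlier card and $U+1$ on its later card. The resulting vector is spreadable. Give a label the score $\pm1$ if it occurs exactly twice with increment $\pm1$, and the score $0$ otherwise. The total score $f$ has $c_i=2$. It changes sign under reversal, so it is mixture-free. Yet $f(X)=N/2$ almost surely, an event to which \eqref{eq:lfp} would give probability at most $2e^{-N/8}$.
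\end{example}

This example uses a growing alphabet and observes the entire vector. We find the exact order of the failure for every alphabet size $q\ge3$ and every number $2\le n\le N$ of observed coordinates. Put
\begin{equation}\label{eq:gamma}
 \beta=\beta(N,q)=\sqrt{\frac{\log(1+q/N)}{N}},
 \qquad
 \Gamma=\min\{\sqrt n,\;n\beta\}.
\end{equation}
Theorem~\ref{thm:sharp} states that, in the worst case over spreadable vectors and mixture-free statistics, and up to universal constants,
\[
 |\E f|\asymp\Gamma\Bigl(\sum_i c_i^2\Bigr)^{1/2},
 \qquad
 \text{optimal variance proxy}\asymp(1+\Gamma^2)\sum_i c_i^2 .
\]
It also states that the worst total variation distance of $(X_1,\dots,X_n)$ from the i.i.d.\ mixtures has order $\min\{1,\Gamma\}$. For growing $n$, it follows that \eqref{eq:lfp} survives up to a constant in the exponent exactly when
\[
 N\gtrsim n^2\log\bigl(1+\sqrt q/n\bigr).
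\]
On an unrestricted alphabet, no finite length suffices.

The lower bounds need laws that are exactly invariant under deletion of coordinates but still reveal the direction in which the vector is read. We give two constructions. The first uses three letters, and its density is a component of a product of quaternions. The second uses signs of Gaussian vectors whose covariance is read from a random tournament. Interleaving independent copies of one or the other covers all $(n,N,q)$.

The two examples of cancellation in \cite{lfp} behave differently in this setting. Linear contrasts keep their Hoeffding bound, with a factor $1+o(1)$, on any alphabet. A bounded antisymmetric kernel can have mean of order $\min\{1,\beta\}$.

\section{Related Work}

For finite exchangeable vectors, Barber \cite{barber} bounds weighted sums with the i.i.d.\ variance proxy multiplied by $1+O(\log N/N)$. Lee and Kim \cite{leekim} reduce the excess to the optimal order $1/N$. For nonlinear statistics, the martingale method for random permutations \cite{maurey} loses only a constant factor; see Remark~\ref{rem:exch}. Finite length therefore does little harm to \eqref{eq:lfp} under permutation symmetry, and the alphabet plays no role there.

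Finite spreadable (or contractable) vectors were studied systematically by Kallenberg \cite{kal00,kal05}. It is classical that they are exchangeable on two letters and need not be on three. Dodos, Tyros and Valettas \cite{dtv} prove a different kind of concentration for approximately spreadable arrays, in which a function becomes nearly constant after conditioning on a subarray. We know of no earlier matching bounds, in the length and the alphabet size, for the quantities studied here.

Finite de Finetti theorems go back to Diaconis and Freedman \cite{df}, who place $n$ out of $N$ exchangeable coordinates within total variation distance $O(\min\{qn,n^2\}/N)$ of an i.i.d.\ mixture. For $n\le N/2$, Stam's inequality \cite{stam} gives relative entropy $O(qn^2/N^2)$. Berta, Gavalakis and Kontoyiannis \cite{bgk}, following Brand\~ao and Harrow \cite{bh}, obtain $O(n^2N^{-1}\log q)$ by averaging over the size of a conditioning set. They ask whether the factor $\log q$ is needed. Under exchangeability it is not \cite{gjk}. We use the same averaging device together with a new prediction estimate. The resulting bound for spreadable vectors has Stam's order when $q\le N$ and the order of \cite{bgk} when $q\ge N^2$. Our examples show that under spreadability the logarithm is necessary.

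\section{Setup}\label{sec:setup}

Throughout, $\X$ is a set of size $q\ge2$ and $2\le n\le N$. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to universal constants. We write $D$ for relative entropy, $\|P-Q\|_\TV=\sup_A|P(A)-Q(A)|$, and $\theta(g)=\int g\,d\theta$. From \eqref{eq:gamma},
\begin{equation}\label{eq:beta}
 \sqrt{\min\{q,N\}/2}\le N\beta\le\sqrt q .
\end{equation}

\paragraph{Spreadability.}
A vector $X=(X_1,\dots,X_N)$ is \emph{spreadable} if $(X_{i_1},\dots,X_{i_k})$ has the law of $(X_1,\dots,X_k)$ whenever $i_1<\dots<i_k$. We use two immediate consequences. Given an initial segment, the remaining coordinates are spreadable. Given any set of coordinates, all $X_i$ with $i$ in an interval disjoint from that set have the same conditional law. We write $P_n$ for the law of $(X_1,\dots,X_n)$ and $\hT_I=|I|^{-1}\sum_{i\in I}\delta_{X_i}$.

\paragraph{Bounded differences.}
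A function $f:\X^n\to\R$ has bounded differences $c=(c_1,\dots,c_n)$ if altering its $i$th argument moves its value by at most $c_i$. Let
\[
 F(\theta)=\int f\,d\theta^{\otimes n},
\]
so that $f$ is mixture-free when $F\equiv0$. For all $x$ and $\theta$,
\begin{equation}\label{eq:trivial}
 |f(x)-F(\theta)|\le\|c\|_1\le\sqrt n\,\|c\|_2 .
\end{equation}
A function of words is \emph{odd} if it changes sign when the word is reversed. An odd statistic has mean zero under every exchangeable law, so it is mixture-free.

\paragraph{Variance proxies.}
Our statistics may be biased, so we measure their concentration about zero by
\[
 \tau(V)=\inf\bigl\{\sigma\ge0:\ \E\cosh(\lambda V)\le e^{\lambda^2\sigma^2/2}\text{ for all }\lambda\in\R\bigr\}.
\]
Thus $\tau(V)^2$ is the usual variance proxy of $V$ multiplied by an independent fair sign. Because $\cosh$ is even and convex, $\tau$ is a norm, is monotone in $|V|$, and does not increase under conditional expectation. We use the following standard facts \cite[Section 2.5]{vershynin}:
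\begin{gather*}
 |\E V|\le\|V\|_2\le\tau(V)\le\|V\|_\infty,
 \qquad
 \tau(V)\asymp\sup_{p\ge1}p^{-1/2}\|V\|_{2p},\\
 \Pbb\{|V|\ge t\}\le2e^{-t^2/(2\sigma^2)}
 \quad\text{and}\quad
 \E e^{V^2/(4\sigma^2)}\le\sqrt2
 \qquad\text{if }\tau(V)\le\sigma .
\end{gather*}
Conversely, this tail bound for all $t$ implies $\tau(V)\lesssim\sigma$. We also use the entropy inequality
\begin{equation}\label{eq:dv}
 \int u\,dP\le D(P\|Q)+\log\int e^u\,dQ .
\end{equation}

Linear contrasts can be handled by reduction to the following result. Let $H_N=\sum_{k\le N}1/k$ and $\varepsilon_N=(H_N-1)/(N-H_N)$, which is at most $1$.

\begin{theorem}[Barber \cite{barber}]\label{thm:barber}
If $\xi_1,\dots,\xi_N\in[0,1]$ are exchangeable and $\sum_ia_i=0$, then
$\E\exp(\lambda\sum_ia_i\xi_i)\le\exp\{\lambda^2(1+\varepsilon_N)\|a\|_2^2/8\}$ for all $\lambda\in\R$.
\end{theorem}

\begin{proposition}[Linear contrasts survive]\label{prop:linear}
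Let $X$ be spreadable on any measurable space, let $g$ be measurable with values in an interval of length $R$, and let $\sum_ia_i=0$. Then
\[
 \tau\Bigl(\sum_{i=1}^Na_ig(X_i)\Bigr)^2\le\tfrac14(1+\varepsilon_N)R^2\|a\|_2^2 .
\]
In particular, for index sets $I,J$ of size at least $s\ge1$,
\begin{equation}\label{eq:contrast}
 \tau\bigl(\hT_I(g)-\hT_J(g)\bigr)\le R/\sqrt s,
\end{equation}
and on an alphabet of size $q$,
\begin{equation}\label{eq:tv}
 \tau\bigl(\|\hT_I-\hT_J\|_\TV\bigr)\lesssim\sqrt{q/s}.
\end{equation}
\end{proposition}

\begin{proof}
Assume $0\le g\le1$. Given $X$, draw independent $\xi_i\sim\mathrm{Bernoulli}(g(X_i))$. The moment $\E\prod_{i\in S}\xi_i$ depends only on $|S|$, so $\xi$ is exchangeable by inclusion--exclusion. Since $\sum_ia_ig(X_i)=\E[\sum_ia_i\xi_i\mid X]$, the first claim follows from Theorem~\ref{thm:barber}. The contrast in \eqref{eq:contrast} has $\|a\|_2^2\le2/s$. A union bound over the $2^q$ indicator functions gives \eqref{eq:tv}.
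\end{proof}

\section{A bounded-difference inequality under finite spreadability}\label{sec:upper}

This section proves the upper bounds that the examples of Section~\ref{sec:lower} will match. Throughout it, $X\in\X^N$ is spreadable.

\subsection{Predicting one block from another}

\begin{lemma}[Prediction estimate]\label{lem:predict}
Let $A,B$ be disjoint index sets of size $s$. Let $a_x$ count the occurrences of $x$ in $(X_i)_{i\in A}$, and for $p\ge1$ put $\nu_p(x)=(a_x+p)/(s+qp)$. Then
\[
 \bigl\|D(\hT_B\|\nu_p)\bigr\|_p\lesssim p\log(1+q/s).
\]
\end{lemma}

\begin{proof}
Let $b_x$ be the corresponding count in $B$, and let $V_x=(b_x-a_x)^2/(a_x+b_x)$, with $0/0=0$. For a fixed $x$, the indicators $\mathbf 1\{X_i=x\}$ are exchangeable, as in the preceding proof. Given $a_x+b_x=u$, the count $b_x$ is therefore distributed as the number of elements of $B$ in $u$ draws without replacement from $A\cup B$. Hoeffding's inequality for such draws \cite{hoeffding} gives $\Pbb\{V_x\ge t\}\le2e^{-t/2}$. Hence $\|V_x\|_r\lesssim r$ for all $r\ge1$.

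With $d=|b_x-a_x|$ we have $d^2\le V_x(2a_x+d)$, which implies $d^2\le4a_xV_x+V_x^2$. Thus
\[
 W_x:=\frac{(b_x-a_x)^2}{a_x+p}\le4V_x+\frac{V_x^2}{p},
 \qquad \|W_x\|_p\lesssim p .
\]
Put $Y=p+2q^{-1}\sum_xW_x$, so that $Y\ge p\ge1$ and $\|Y\|_p\lesssim p$. Then
\[
 \sum_x\frac{b_x^2}{a_x+p}
 =\sum_x\frac{(b_x-a_x-p)^2}{a_x+p}+s-qp
 \le\sum_x(2W_x+2p)+s-qp=s+qY .
\]
By the inequalities of Jensen and Bernoulli,
\[
 D(\hT_B\|\nu_p)\le\log\sum_x\frac{\hT_B(x)^2}{\nu_p(x)}
 \le2\log(1+qY/s)\le2Y\log(1+q/s).\qedhere
\]
\end{proof}

\begin{theorem}[Finite Ryll-Nardzewski bound]\label{thm:definetti}
If $n\le N/4$, there is a random probability measure $\pi$ on $\X$ such that
\[
 D\bigl(P_n\,\big\|\,\E\pi^{\otimes n}\bigr)\lesssim n^2\beta^2,
 \qquad
 |\E f(X_1,\dots,X_n)-\E F(\pi)|\lesssim n\beta\,\|c\|_2
\]
for every $f$ with bounded differences $c$.
\end{theorem}

\begin{proof}
Let $s=\lfloor N/4\rfloor\ge n$, so that $s^{-1}\log(1+q/s)\lesssim\beta^2$. For $k<N$, let $\pi_k$ be the conditional law of $X_j$ given $X_1,\dots,X_k$, which is the same for all $j>k$. The conditional entropies $e_k=-\E\log\pi_k(X_N)$ are nonincreasing in $k$.

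Apply Lemma~\ref{lem:predict} with $A=\{1,\dots,s\}$, $B=\{3s+1,\dots,4s\}$ and $p=1$. Gibbs' inequality gives $e_s\le-\E\log\nu_1(X_N)$. Also $\pi_{3s}=\E[\hT_B\mid X_1,\dots,X_{3s}]$. By convexity,
\[
 e_s-e_{3s}\le\E D(\pi_{3s}\|\nu_1)\le\E D(\hT_B\|\nu_1)\lesssim\log(1+q/s).
\]
Let $P^{(k)}$ be the conditional law of $(X_{k+1},\dots,X_{k+n})$ given $X_1,\dots,X_k$. All its marginals equal $\pi_k$, so the chain rule gives
\[
 \E D\bigl(P^{(k)}\big\|\pi_k^{\otimes n}\bigr)=\sum_{j=0}^{n-1}(e_k-e_{k+j}).
\]
Sum over $s\le k<2s$. Only increments $e_l-e_{l+1}$ with $s\le l<3s$ occur, each at most $\binom n2$ times. For some $k$, therefore,
\[
 \E D\bigl(P^{(k)}\big\|\pi_k^{\otimes n}\bigr)\le\binom n2\frac{e_s-e_{3s}}{s}\lesssim n^2\beta^2 .
\]
Take $\pi=\pi_k$. Since $\E P^{(k)}=P_n$, joint convexity of $D$ proves the first claim. McDiarmid's moment bound under $\pi^{\otimes n}$ and \eqref{eq:dv} give
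\[
 \Bigl|\int f\,dP^{(k)}-F(\pi)\Bigr|\le\|c\|_2\sqrt{D(P^{(k)}\|\pi^{\otimes n})/2}.
\]
Taking expectations proves the second claim.
\end{proof}

\subsection{The tail bound}

\begin{theorem}[Bounded differences for finite spreadable vectors]\label{thm:upper}
The vector $(X_1,\dots,X_n)$ can be coupled with a random probability measure $\Theta$ so that every $f$ with bounded differences $c$ satisfies
\[
 \tau\bigl(f-F(\Theta)\bigr)\le\sigma:=\Bigl(\frac12+C\Gamma+C\sqrt{n/N}\Bigr)\|c\|_2 .
\]
If $f$ is mixture-free, then $\Pbb\{|f|\ge t\}\le2\exp\{-t^2/(2\sigma^2)\}$ for all $t>0$.
\end{theorem}

\begin{proof}
We begin with a general decomposition. Let $Y_1,\dots,Y_m$ be random elements of $\X$. Let a probability measure $\theta$ and a function $g:\X^m\to\R$ be measurable with respect to a $\sigma$-field $\F_0$, and suppose $g$ has deterministic bounded differences $d$. Put $\F_j=\F_0\vee\sigma(Y_1,\dots,Y_j)$ and
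\[
 g_j(x)=\int g(Y_1,\dots,Y_{j-1},x,y)\,\theta^{\otimes(m-j)}(dy),
 \qquad
 R_j=\E[g_j(Y_j)\mid\F_{j-1}]-\theta(g_j).
\]
Telescoping gives
\begin{equation}\label{eq:decomp}
 g(Y)-\int g\,d\theta^{\otimes m}
 =\underbrace{\sum_j\bigl\{g_j(Y_j)-\E[g_j(Y_j)\mid\F_{j-1}]\bigr\}}_{\text{sampling term}}
 +\underbrace{\sum_jR_j}_{\text{prediction error}} .
\end{equation}
The function $g_j$ is $\F_{j-1}$-measurable and has oscillation at most $d_j$. By Hoeffding's lemma, the sampling term has $\tau\le\frac12\|d\|_2$.

\medskip\noindent\emph{Case 1: $n\le N/4$.}
Let $s=\lfloor N/4\rfloor$ and set
\[
 A=\{1,\dots,s\},\qquad G=\{2s+1,\dots,3s\},\qquad B=\{3s+1,\dots,4s\}.
\]
The variables $Y_j=X_{s+j}$, $j\le n$, have joint law $P_n$. Apply \eqref{eq:decomp} with $g=f$, $\F_0=\sigma(X_B)$ and $\theta=\Theta:=\hT_B$. We may ignore indices with $c_j=0$, for which $R_j=0$. Given $\F_{j-1}$, each $X_i$ with $i\in G$ has the same law as $Y_j$. Hence
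\[
 R_j=c_j\,\E\Bigl[\int\Delta\,d\Theta^{\otimes(n-j)}\Bigm|\F_{j-1}\Bigr],
 \qquad
 \Delta(y)=c_j^{-1}(\hT_G-\hT_B)\bigl(f(Y_1,\dots,Y_{j-1},\cdot,y)\bigr).
\]
The integrand $\Delta$ and the measure $\Theta$ both depend on $X_B$. We separate them by a change of measure, as in the analysis of adaptively selected statistics \cite{russo}.

Given $X_1,\dots,X_{2s}$, the later coordinates are spreadable and $\Delta(y)$ is a fixed linear contrast. By \eqref{eq:contrast},
\[
 \E\bigl[e^{s\Delta(y)^2/4}\bigm|X_1,\dots,X_{2s}\bigr]\le\sqrt2
 \qquad\text{for every }y .
\]
Fix $p\ge1$ and form $\nu_p$ from $X_A$ as in Lemma~\ref{lem:predict}. Then $\Lambda=\int e^{s\Delta^2/4}\,d\nu_p^{\otimes(n-j)}$ satisfies $\Lambda\ge1$ and $\E\Lambda\le\sqrt2$, so $\|\log\Lambda\|_p\lesssim p$. By Jensen's inequality and \eqref{eq:dv},
\[
 \frac s4\Bigl(\int\Delta\,d\Theta^{\otimes(n-j)}\Bigr)^2\le nD(\hT_B\|\nu_p)+\log\Lambda .
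\]
Taking $L^p$ norms and using Lemma~\ref{lem:predict} yields $\|R_j\|_{2p}^2\lesssim c_j^2\,p\,(n\beta^2+1/N)$. As $p$ was arbitrary,
\[
 \tau\Bigl(\sum_jR_j\Bigr)\lesssim\|c\|_1\bigl(\sqrt n\,\beta+N^{-1/2}\bigr)
 \le\|c\|_2\bigl(n\beta+\sqrt{n/N}\bigr).
\]
This proves the claim when $\Gamma=n\beta$. When $\Gamma=\sqrt n$, use \eqref{eq:trivial}.

\medskip\noindent\emph{Case 2: $n>N/4$.}
Here $\Gamma\gtrsim\min\{\sqrt n,\sqrt q\}$ by \eqref{eq:beta}. In view of \eqref{eq:trivial}, it suffices to prove the bound $C\sqrt q\,\|c\|_2$. Split $\{1,\dots,n\}$ into intervals $I_1,I_2$, each of size at least $n/3$.

Let $I$ be one of these intervals and $I'$ the other. We claim that if $g:\X^I\to\R$ is $\sigma(X_{I'})$-measurable and has bounded differences $d$, then
\begin{equation}\label{eq:half}
 \tau\Bigl(g(X_I)-\int g\,d\hT_{I'}^{\otimes I}\Bigr)\lesssim\sqrt q\,\|d\|_2 .
\end{equation}
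Fix $j_0\in I$, and use \eqref{eq:decomp} with $\F_0=\sigma(X_{I'})$ and $\theta=\hT_{I'}$. Reveal the indices of $I$ below $j_0$ in increasing order, and then the rest in decreasing order. Just before index $j$ is revealed, the interval $J$ with endpoints $j$ and $j_0$ contains no revealed index. The conditional law of $X_j$ is therefore the conditional expectation of $\hT_J$. So the prediction error at $j$ is at most $d_j$ times the conditional expectation of $\|\hT_J-\hT_{I'}\|_\TV$ in absolute value.

Since $|J|\le2|I'|$, inequality \eqref{eq:tv} bounds the $\tau$ norm of the total prediction error by
\[
 C\sqrt q\sum_{j\in I}d_j(1+|j-j_0|)^{-1/2}.
\]
The average of this sum over $j_0\in I$ is at most $4\|d\|_1/\sqrt{|I|}\le4\|d\|_2$. A suitable $j_0$ thus gives \eqref{eq:half}.

For $x\in\X^{I_1}$ with empirical measure $\hat\theta_x$, let $u(x)=\int f(x,y)\,\hat\theta_x^{\otimes I_2}(dy)$. Coordinatewise coupling gives
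\begin{equation}\label{eq:lip}
 \Bigl|\int f(x,y)\,(\theta^{\otimes I_2}-\eta^{\otimes I_2})(dy)\Bigr|\le\|c\|_1\|\theta-\eta\|_\TV .
\end{equation}
Hence $u$ has bounded differences $d_j=c_j+\|c\|_1/|I_1|$, and $\|d\|_2\le3\|c\|_2$. Take $\Theta=\hT_{I_2}$. Applying \eqref{eq:half} to $f(X_{I_1},\cdot)$ and then to $u$ gives
\[
 \tau\bigl(f-u(X_{I_1})\bigr)+\tau\Bigl(u(X_{I_1})-\int u\,d\Theta^{\otimes I_1}\Bigr)\lesssim\sqrt q\,\|c\|_2 .
\]
Finally, for every $\theta$, \eqref{eq:lip} and the Cauchy--Schwarz inequality give
\[
 \Bigl|\int u\,d\theta^{\otimes I_1}-F(\theta)\Bigr|
 \le\|c\|_1\int\|\hat\theta_x-\theta\|_\TV\,\theta^{\otimes I_1}(dx)
 \le\frac{\|c\|_1}2\sqrt{\frac q{|I_1|}}\le\sqrt q\,\|c\|_2 .
\]
The triangle inequality completes the proof.
\end{proof}

\section{When the mixture term vanishes and concentration still fails}\label{sec:lower}

All statistics constructed in this section are odd, so each has mean zero under every exchangeable law, finite or infinite.

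\subsection{A three-letter construction}

The density below is a noncommutative Riesz product. As in the classical product with imaginary coefficients, each factor has modulus $1+O(1/L)$ although it differs from $1$ by $L^{-1/2}$. It can also be viewed as a discrete form of the unitary development of a path \cite{chevyrev}.

\begin{proposition}[Three letters]\label{prop:three}
For every $L\ge2$ there is a spreadable vector $Y$ of length $L$ on three letters with the following property. For every $b>0$ there is an odd function $\phi$ of finite words such that $|\phi|\le1$, inserting a letter anywhere changes $\phi$ by at most $b$, and
\[
 \E\phi(Y_1,\dots,Y_j)\ge\frac{b^2}{4L}\binom j2(1+b^2)^{-j/2},\qquad 0\le j\le L .
\]
\end{proposition}

\begin{proof}
Take as letters the three quaternions $\mathbf i\cos\alpha+\mathbf j\sin\alpha$ with $\alpha\in\{0,2\pi/3,4\pi/3\}$. They sum to zero. Let $\kappa$ denote the coefficient of $\mathbf k$ in a quaternion, and define
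\[
 Q_a(y_1,\dots,y_j)=(1+ay_1)(1+ay_2)\cdots(1+ay_j).
\]
The quaternion norm is multiplicative, so $|Q_a|=(1+a^2)^{j/2}$. Fix $a=L^{-1/2}$. Then $|Q_a|\le\sqrt e<2$ for $j\le L$, and
\[
 p_j(y)=3^{-j}\bigl\{1+\tfrac12\kappa(Q_a(y))\bigr\}
\]
is positive. Averaging over any one letter replaces its factor in $Q_a$ by $1$. Summing $p_j$ over any one coordinate therefore gives $p_{j-1}$. Since $p_0=1$, the function $p_L$ is a spreadable law whose marginals are the $p_j$.

For a word of length $j$, put $\phi(y)=(1+b^2)^{-j/2}\kappa(Q_b(y))$. Then $|\phi|\le1$. The linear map that fixes $1,\mathbf i,\mathbf j$ and negates $\mathbf k$ reverses products, so $\phi$ is odd. Inserting a letter $y$ inserts the factor $(1+by)/\sqrt{1+b^2}$ into a product of unit quaternions. This factor lies within $\arctan b\le b$ of $1$, which proves the insertion bound.

Expand $\kappa(Q_a(y))=\sum_Sa^{|S|}\kappa(y_S)$, where $y_S$ is the ordered product over $S\subset\{1,\dots,j\}$. Let $\E_0$ denote expectation for independent uniform letters. If $S\ne S'$, then $\kappa(y_S)\kappa(y_{S'})$ is linear in some letter and has $\E_0$-mean zero. Since $\E_0\phi=0$,
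\[
 \E\phi(Y_1,\dots,Y_j)=\tfrac12(1+b^2)^{-j/2}\sum_S(ab)^{|S|}\,\E_0\kappa(y_S)^2 .
\]
All terms are nonnegative. For two letters with angles $\alpha,\alpha'$ we have $\kappa(yy')=\sin(\alpha'-\alpha)$, whose mean square is $\frac12$. Keeping only the terms with $|S|=2$ gives the result.
\end{proof}

\subsection{The antisymmetric paired statistic}

On large alphabets we need a much greater asymmetry between two coordinates. The construction uses two lemmas.

\begin{lemma}[Combining small biases]\label{lem:amp}
Let $\xi_1,\dots,\xi_m\in[-1,1]$ be independent with $\E\xi_l\ge\mu>0$. There is a function $\Psi:[-1,1]^m\to[-1,1]$, depending only on $\mu$ and the means, such that $\Psi(-x)=-\Psi(x)$ and $\E\Psi(\xi)\ge\frac14\min\{1,\mu\sqrt m\}$.
\end{lemma}

\begin{proof}
After multiplying $\xi_l$ by $\mu/\E\xi_l$, we may assume that all means equal $\mu$. Put $t=\min\{m^{-1/2},(m\mu)^{-1}\}$ and $\Psi(x)=\frac12\operatorname{Im}\prod_l(1+\mathrm itx_l)$. Then $|\Psi|\le\sqrt e/2<1$, and conjugation gives $\Psi(-x)=-\Psi(x)$. Let $\alpha=mt\mu=\min\{1,\mu\sqrt m\}$. The angle $m\arctan(t\mu)$ lies in $[\pi\alpha/4,\alpha]$, so
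\[
 \E\Psi(\xi)=\tfrac12\operatorname{Im}(1+\mathrm it\mu)^m\ge\tfrac12\sin(\pi\alpha/4)\ge\alpha/4.\qedhere
\]
\end{proof}

Let $\Omega$ be a skew-symmetric $r\times r$ matrix, and let $z$ be a word in the labels $1,\dots,r$. Write $M(z)$ for the \emph{symmetric} matrix with zero diagonal and
\[
 M(z)_{ij}=\Omega_{z_iz_j}\qquad(i<j).
\]
Exact spreadability will require a norm bound for every ordering of $z$, and the sharp rate leaves no room for a logarithmic loss. The proof adapts to the operator norm the dyadic argument of Fernandez de la Vega for random tournaments \cite{vega}.

\begin{lemma}[A tournament that is balanced in every order]\label{lem:tournament}
There is a universal $C_0\ge1$ with the following property. If $r\ge2$ is a power of two, some skew-symmetric $\Omega$ with off-diagonal entries $\pm1$ satisfies
\[
 \|M(z)\|_{\mathrm{op}}\le C_0w\sqrt r
\]
for every $w\ge1$ and every word $z$ containing each label exactly $w$ times.
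\end{lemma}

\begin{proof}
Choose the entries $\Omega_{ab}$, $a<b$, as independent fair signs. For unit vectors $u,v$ we have $\sum_{a<b}(u_av_b-u_bv_a)^2\le1$. Hence $\Pbb\{u^\top\Omega v>x\}\le e^{-x^2/2}$ for $x>0$.

The unit sphere of $\R^t$ has a $\frac14$-net of size at most $9^t$. The norm of a $t\times t$ matrix is at most twice the maximum of its bilinear form over pairs from that net \cite[Chapter 4]{vershynin}. Put $\gamma_t=4\sqrt{t\log(18er/t)}$. The probability that some $t\times t$ submatrix of $\Omega$ has norm above $\gamma_t$ is at most
\[
 (9er/t)^{2t}e^{-\gamma_t^2/8}=4^{-t}.
\]
These probabilities sum to less than one. Fix $\Omega$ so that no such submatrix exists for any $t\le r$.

Let $I,J$ be sets of $tw$ positions in $z$, and let the diagonal matrices $D_I,D_J$ record their label counts. The matrix $(\Omega_{z_iz_j})_{i\in I,j\in J}$ has the same norm as $D_I^{1/2}\Omega D_J^{1/2}$. The square of this norm is the largest eigenvalue of $D_J^{1/2}\Omega^\top D_I\Omega D_J^{1/2}$. It is thus convex in $D_I$, and by symmetry also in $D_J$. The count vectors lie in the polytope $\{d\in[0,w]^r:\sum_ad_a=tw\}$, whose vertices are the vectors $w\mathbf 1_U$ with $|U|=t$. The norm is therefore at most $w\gamma_t$.

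Let $\alpha_t$ be the largest norm of a principal submatrix of $M(z)$ on $tw$ consecutive positions. Then $\alpha_1\le w$, and splitting an interval in half gives $\alpha_{2t}\le\alpha_t+w\gamma_t$. Consequently
\[
 \alpha_r\le w+4w\sqrt r\sum_{j\ge1}\sqrt{2^{-j}\log(18e\,2^j)}\le C_0w\sqrt r.\qedhere
\]
\end{proof}

\begin{proposition}[Large pairwise asymmetry]\label{prop:pair}
For $L\ge2$ and $q\ge4$ there are a spreadable vector $Y$ of length $L$ on at most $q$ letters and a kernel $h$ with $|h|\le1$ and $h(x,y)=-h(y,x)$ such that
\[
 \E h(Y_1,Y_2)\gtrsim\min\{1,\beta(L,q)\}.
\]
\end{proposition}

\begin{proof}
Let $r$ be the largest power of two not exceeding $\min\{L,q/2\}$, and put
\[
 w=\lceil L/r\rceil\le2L/r,\qquad m=\lfloor\log_2(q/r)\rfloor\ge1,\qquad \rho=\frac1{C_0w\sqrt r}.
\]
Take $\Omega$ from Lemma~\ref{lem:tournament}, and let $Z$ be a uniformly random word containing each of the $r$ labels $w$ times. The matrix $\mathrm{Id}+\rho M(Z)$ is positive semidefinite for every value of $Z$. Given $Z$, draw independent centered Gaussian vectors $G^1,\dots,G^m$ with this covariance, and set
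\[
 Y_i=(Z_i,\sgn G^1_i,\dots,\sgn G^m_i),\qquad i\le L .
\]
This uses $r2^m\le q$ letters.

For $i_1<\dots<i_k$, the law of the subword $(Z_{i_1},\dots,Z_{i_k})$ does not depend on the indices. The corresponding principal submatrix of $M(Z)$ equals $M(Z_{i_1},\dots,Z_{i_k})$. The conditional law of the Gaussian coordinates at these indices is therefore a function of the subword alone. Hence $Y$ is spreadable.

Given $Z$ with $Z_1\ne Z_2$, the variables $\xi_l=\Omega_{Z_1Z_2}\sgn G_1^l\sgn G_2^l$ are independent. By Sheppard's formula, their common mean is $\mu=\frac2\pi\arcsin\rho\ge\frac2\pi\rho$. Take $\Psi$ from Lemma~\ref{lem:amp} and define
\[
 h\bigl((z,s),(z',s')\bigr)=\Psi(\Omega_{zz'}s_1s_1',\dots,\Omega_{zz'}s_ms_m').
\]
This kernel is antisymmetric and vanishes when $z=z'$. Since $\Pbb\{Z_1\ne Z_2\}\ge\frac12$,
\[
 \E h(Y_1,Y_2)\gtrsim\min\{1,\rho\sqrt m\}\gtrsim\min\{1,\sqrt{rm}/L\}.
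\]
If $q\le2L$, then $r\ge q/4$. If $q>2L$, then $r\ge L/2$ and $m\gtrsim\log(1+q/L)$. In both cases $rm\gtrsim L\log(1+q/L)$, as required.
\end{proof}

\subsection{Interleaving and the sharp rates}

\begin{theorem}[Lower bound for all lengths and alphabets]\label{thm:lower}
Let $q\ge3$ and $2\le n\le N$. There are a spreadable $X\in\X^N$ and odd functions $f,\psi:\X^n\to\R$ such that $f$ has bounded differences $c_i=1$, $|\psi|\le1$, and
\[
 \E f(X_1,\dots,X_n)\gtrsim\sqrt n\,\Gamma,
 \qquad
 \E\psi(X_1,\dots,X_n)\gtrsim\min\{1,\Gamma\}.
\]
\end{theorem}

\begin{proof}
Put
\[
 k=\max\bigl\{1,\lfloor\min\{n,q\}/8\rfloor\bigr\},\qquad
 \ell=n/k,\qquad L=\lceil N/k\rceil,\qquad q'=\lfloor q/k\rfloor .
\]
Then $k\ge\min\{n,q\}/16$, $2\le L\le2N/k$ and $q'\ge\max\{3,q/(2k)\}$. Call an integer $j$ \emph{typical} if $\max\{2,\ell/2\}\le j\le\min\{L,3\ell/2\}$.

\medskip\noindent\emph{Step 1: one component.}
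We find a spreadable $Y$ of length $L$ on at most $q'$ letters, an odd function $\phi$ of words with $|\phi|\le1$, and a number $\mu>0$ such that
\begin{enumerate}[label=(\alph*),noitemsep]
\item inserting a letter changes $\phi$ by at most $8/\sqrt\ell$;
\item $\E\phi(Y_1,\dots,Y_j)$ is nonnegative for all $j\le L$, and is at least $\mu$ for typical $j$;
\item $\mu\sqrt k\gtrsim\Gamma$.
\end{enumerate}
Suppose first that $q\le\max\{n,3\}$, so $k\gtrsim q$. Use Proposition~\ref{prop:three} with $b=\ell^{-1/2}$, which gives (a). A typical $j$ has $\binom j2\ge\ell^2/16$ and $(1+b^2)^{-j/2}\ge e^{-3/4}$. So (b) holds with $\mu=e^{-3/4}\ell/(64L)\gtrsim n/N$. By \eqref{eq:beta}, $\mu\sqrt k\gtrsim n\sqrt q/N\ge\Gamma$.

Suppose next that $q>\max\{n,3\}$, so $k\ge n/16$ and $q'\ge4$. Use Proposition~\ref{prop:pair} with $q'$ letters. Put $\phi(y_1,\dots,y_j)=h(y_1,y_j)$, with $\phi=0$ on the empty word. This function is odd, and (a) holds because $\ell\le16$. Property (b) holds with $\mu=\E h(Y_1,Y_2)$. Since $q'/L\ge q/(4N)$, we have $\beta(L,q')^2\ge k\beta^2/8$. Hence $\mu\sqrt k\gtrsim\min\{\sqrt k,k\beta\}\gtrsim\Gamma$.

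\medskip\noindent\emph{Step 2: the vector.}
Take independent copies $Y^1,\dots,Y^k$ of $Y$. Independently, let $U$ be a uniformly random word containing each of $k$ colors $L$ times. If $i$ is the $j$th position of color $u$, set $X_i=(u,Y^u_j)$. Keep the first $N$ coordinates. At most $kq'\le q$ letters occur, and we regard any unused letters of $\X$ as colorless.

Fix increasing indices and condition on $U$. The selected entries of color $u$ form an increasing subsequence of $Y^u$, independently for different $u$. Their joint law thus depends only on the selected color word. The law of that word does not depend on the indices, so $X$ is spreadable.

\medskip\noindent\emph{Step 3: the statistics.}
For $x\in\X^n$, let $x[u]$ be the word formed by the second components of the entries of color $u$, and let $n_u$ be its length. Define
\[
 f(x)=\frac{\sqrt\ell}{16}\sum_{u=1}^k\phi(x[u]).
\]
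This function is odd. Changing one coordinate causes at most one deletion and one insertion, so $c_i=1$ is valid by (a).

Under $P_n$, the count $n_u$ is hypergeometric with mean $\ell$ and variance at most $\ell$, and $n_u\le L$. If $k=1$, then $n_u=n$ is typical. Otherwise $\ell\ge8$, and Chebyshev's inequality makes $n_u$ typical with probability at least $\frac12$. The number $K$ of colors with typical counts therefore has $\E K\ge k/2$. By (b) and (c),
\[
 \E f\ge\frac{\sqrt\ell\,k\mu}{32}=\frac{\sqrt n\,\mu\sqrt k}{32}\gtrsim\sqrt n\,\Gamma .
\]

Given $U$, the $K$ values $\phi(x[u])$ with typical counts are independent under this model. Their means are at least $\mu$ and are determined by the counts. Let $\psi$ apply the function of Lemma~\ref{lem:amp} to these values, with $\psi=0$ if $K=0$. Reversal preserves the counts and negates the values, so $\psi$ is odd. Finally,
\[
 \E\psi\ge\tfrac14\E\min\{1,\mu\sqrt K\}
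 \ge\tfrac14\min\{1,\mu\sqrt k\}\,\frac{\E K}{k}\gtrsim\min\{1,\Gamma\}.\qedhere
\]
\end{proof}

\begin{theorem}[Sharp rates]\label{thm:sharp}
Let $q\ge3$ and $2\le n\le N$. Let $X$ range over spreadable vectors in $\X^N$, and let $f$ range over mixture-free functions on $\X^n$ with bounded differences $c\ne0$. Then
\[
 \sup_{X,f}\frac{|\E f|}{\|c\|_2}\asymp\Gamma,
 \qquad
 \sup_{X,f}\frac{\tau(f)^2}{\|c\|_2^2}\asymp1+\Gamma^2,
 \qquad
 \sup_X\inf_Q\|P_n-Q\|_\TV\asymp\min\{1,\Gamma\}.
\]
In the last statement, $Q$ may range either over the i.i.d.\ mixtures or over all exchangeable laws on $\X^n$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} gives the second upper bound. If $n\le N/4$, the other two follow from Theorem~\ref{thm:definetti}, \eqref{eq:trivial} and Pinsker's inequality. If $n>N/4$, then $\Gamma\gtrsim1$ by \eqref{eq:beta}. The first upper bound then follows from the second, and the third is trivial.

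The function $f$ of Theorem~\ref{thm:lower} gives the first lower bound and, since $\tau(f)\ge|\E f|$, the term $\Gamma^2$ in the second. The difference of two independent fair bits gives the term $1$. Every exchangeable $Q$ has $\int\psi\,dQ=0$, so $\|P_n-Q\|_\TV\ge\frac12\E\psi$ gives the third.
\end{proof}

\subsection{Connection to prior work}

Lin, Frei and de la Pe\~na relate their zero-sum bound to Barber's by letting the length of an exchangeable extension tend to infinity \cite[Section 5.2]{lfp}. The next result identifies how long a spreadable extension must be to cover all mixture-free statistics.

\begin{corollary}[Critical length]\label{cor:length}
Let $n\to\infty$, with $q\ge3$ and $N\ge n$ depending on $n$, and put $N_*=n^2\log(1+\sqrt q/n)$. The optimal variance proxy is $O(\|c\|_2^2)$ if and only if $N_*/N$ is bounded. If $N_*/N\to0$, it is $(\frac14+o(1))\|c\|_2^2$.
\end{corollary}

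\begin{proof}
Put $x=q/n^2$ and $y=\log(1+\sqrt x)$. Then $n^2\beta(N_*,q)^2=y^{-1}\log(1+x/y)\asymp1$, as one sees by treating $x\le1$ and $x\ge1$ separately. The function $N\mapsto N\beta(N,q)^2$ is decreasing. Hence $n^2\beta^2\lesssim N_*/N$ for $N\ge N_*$, and $n^2\beta^2\gtrsim N_*/N$ for $N\le N_*$. The first claim now follows from Theorem~\ref{thm:sharp}. For the second, use Theorem~\ref{thm:upper} and $n/N\le n\beta\to0$. The difference of two fair bits shows that $\frac14$ cannot be lowered.
\end{proof}

\begin{remark}[Finiteness alone does not cause the loss]\label{rem:exch}
For an exchangeable vector of length $n$, every mixture-free $f$ has $\tau(f)\le\|c\|_2$, whatever $q$ is. Indeed, the coefficients of the homogeneous polynomial $F$ vanish, so $f$ has mean zero given the empirical measure. Condition on that measure and reveal the coordinates in decreasing order of $c_i$. The usual transposition coupling \cite{maurey} confines the $i$th martingale increment to an interval of length $2c_i$, and Hoeffding's lemma gives the claim. The term $\Gamma^2$ is thus the price of giving up permutation symmetry.
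\end{remark}

\section{Consequences for benchmark scores}\label{sec:bench}

Suppose $d$ models answer $N$ questions, and let $X_i\in\{0,1\}^d$ record which models answer question $i$ correctly. Then $q=2^d$. Assume only that $X$ is spreadable.

\paragraph{Subsample-vs-full errors.}
Let $g$ be the score of one model, or the difference of two scores, with range of length $R$. Proposition~\ref{prop:linear} gives, for $n<N$,
\[
 \Pbb\Bigl\{\Bigl|\frac1n\sum_{i\le n}g(X_i)-\frac1N\sum_{i\le N}g(X_i)\Bigr|\ge t\Bigr\}
 \le2\exp\Bigl(-\frac{2t^2nN}{(1+\varepsilon_N)R^2(N-n)}\Bigr).
\]
For the $N=14{,}042$ MMLU questions analyzed in \cite{lfp}, $\varepsilon_N<10^{-3}$. The cost-saving guarantee of that paper is therefore essentially unchanged.

\paragraph{Antisymmetric paired statistics.}
Let $d\ge2$. Theorems~\ref{thm:lower} and~\ref{thm:sharp} with $n=2$ show that the largest mean of an antisymmetric kernel bounded by $1$ has order $\min\{1,\beta(N,2^d)\}$. This is of order $2^{d/2}/N$ when $2^d\le N$, and of order $\sqrt{d/N}$ when $2\log_2N\le d\le N$. Averaging over many increasing pairs does not reduce this bias, because they all have the same law.

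\paragraph{General statistics of the full response matrix.}
For $n=N$ and $d\ge2$, the optimal proxy has order $\min\{2^d,N\}\sum_ic_i^2$. Once there are about $\log_2N$ models, this is the order of the deterministic bound \eqref{eq:trivial}. Mixture cancellation alone then gives no improvement in the worst case.

\section{Conclusion}

Under finite spreadability, mixture-free statistics have optimal variance proxy of order
\[
 \Bigl(1+\min\Bigl\{n,\ \frac{n^2}N\log\Bigl(1+\frac qN\Bigr)\Bigr\}\Bigr)\sum_ic_i^2 .
\]
The lower bound is attained by statistics that have mean zero under every exchangeable law. The linear conclusions of \cite{lfp} thus need only invariance under subsampling of the observed benchmark. The general nonlinear conclusion, under that symmetry alone, needs an extension of length of order $n^2\log(1+\sqrt q/n)$.

These results have two limitations. The universal constants are not optimized, so the nonlinear bounds describe orders of magnitude and do not supply numerical intervals. The examples are also worst cases, and we do not claim that real benchmark responses resemble them. We do not know the leading constant even for the pairwise asymmetry on three letters, which has order $1/N$.

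\end{document}
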